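# Conditional Aliasing in GMRF Models: Nearly Linear-Time Variances for Well-Conditioned Models on Graphs With Strongly Sublinear Separators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the graphs on which all variances of a Gaussian Markov random field can be computed to high accuracy almost as cheaply as the means. Suppose that every $n$-node subgraph has a balanced separator of size $O(n^{1-\delta})$ for a fixed $\delta>0$, and that the normalized information matrix has its spectrum in $[1/\kappa,\kappa]$. Then all $N$ variances can be found to relative error $\varepsilon$ in an expected $N\,\mathrm{poly}(\kappa,\log(N/\varepsilon))$ arithmetic operations. Afterwards, adding a node observation or querying a covariance takes $\mathrm{poly}(\kappa,\log(N/\varepsilon))$ operations. No bound on degrees or neighborhood growth is needed. Under the same assumptions we give an unbiased aliasing approximation that uses $\mathrm{poly}(\kappa,\log(1/\varepsilon))\log N$ solves of conditional models. Model-independent aliasing without conditioning needs a power of $1/\varepsilon$ solves, even on large pyramids. The algorithm extends to ill-conditioned models that have a good shallow preconditioner on such a graph. For graph classes closed under subgraphs, the separator condition is necessary for the aliasing approximation and for nearly linear subtraction-free evaluation of walk-sums. For unrestricted algorithms we give a reduction from triangle detection.**

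***Index Terms*—Approximate variances, Gaussian Markov random fields, graph separators, multiscale models, vertex rankings.**

## I. Introduction

A Gaussian Markov random field (GMRF) is a Gaussian vector whose inverse covariance $J$ is sparse with respect to a graph [1], [2]. Its means solve one linear system in $J$. Its variances, which say how far the means can be trusted, form the diagonal of $P=J^{-1}$. When $J$ is well conditioned, an iterative solver gains digits of the means at a constant rate, at linear cost per iteration. We ask on which graphs the variances can be had at a comparable cost.

Exact variances follow from nested dissection and selected inversion [3], [4], at a cost that is already $O(N^{3/2})$ on square lattices and $O(N^2)$ on cubic ones. Random probing [5] applies to any graph but takes on the order of $\varepsilon^{-2}$ solves. For effective resistances in expanders the dependence improves to $\varepsilon^{-1}$ [6]. A polylogarithmic dependence on general graphs would give unexpectedly fast triangle detection [7].

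Malioutov, Johnson, Choi, and Willsky [1] obtained high accuracy by *aliasing*: distant nodes receive the same color and share one right-hand side (see also [8]). This is efficient when neighborhoods grow polynomially, as on lattices. Lattices are also the setting of the cost analysis of incomplete selected inversion [9], and other fast methods rely on properties of elliptic equations [10]. Multiscale pyramids, however, have exponentially growing neighborhoods. For them, [1] used wavelets and a smoothness assumption, and asked for a design that would instead exploit the short conditional correlations within each scale.

We answer this question for well-conditioned models, and the answer reaches well beyond pyramids. Call a class of graphs *separable* if its $n$-node subgraphs have balanced separators of size $O(n^{1-\delta})$ for some $\delta>0$.

1. On large pyramids, no model-independent aliasing matrix achieves error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ columns (Proposition 1). If each color is instead probed *conditionally on all higher colors*, the error for well-conditioned models falls exponentially with the separation length (Theorem 1).
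2. Every graph in a separable class can be given the required multiscale coloring, in nearly linear expected time (Theorem 2).
3. On such graphs, any linear message-passing method for the means yields the corresponding variances and covariances. The overhead is polynomial in the number of rounds, the storage per node, and $\log N$, and local changes of the model are supported (Theorem 3). This gives the running times in the abstract (Corollary 2).
4. For classes closed under subgraphs, separability is also necessary, in the senses stated in the abstract (Theorem 4).

Several ingredients have a history. Conditioning improves variance approximations in [11] and [12]. The colorings we need are the $r$-rankings of Karpas, Neiman, and Smorodinsky [13], who obtained $O(r\log N)$ colors for graphs excluding a fixed minor. That class contains neither cubic lattices nor pyramids over square lattices. Separable classes are those of polynomial expansion [14]. A recent preprint [15] settles a question of Joret and Wood by bounding their *strong* coloring numbers polynomially. Rankings bound the larger *weak* coloring numbers, for which no polynomial bound in $r$ alone exists [16]. We use nothing from [15] and have not compared the proofs, so some overlap of technique with Section IV is possible. Dynamic evaluation of fixed weighted queries on sparse graphs appears in [17]. Here the walks have growing length, and polynomial dependence on that length is essential.

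Section II describes the models. Section III introduces conditional aliasing and bounds its error, and Section IV constructs the colorings. Section V converts solvers into variance algorithms, and Section VI gives the converse. Two longer proofs are in Appendices A and B.

## II. GMRF Models

Let $\mathcal G=(V,\mathcal E)$ have $N\ge2$ nodes. A model on $\mathcal G$ has density
$$p(x)\propto\exp\{-\tfrac12x^TJx+h^Tx\},$$
where $J\succ0$, and $J_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin\mathcal E$. Its covariance is $P=J^{-1}$ and its mean is $\mu=Ph$. Costs count exact arithmetic operations and memory accesses, and $0<\varepsilon\le1/2$.

Let $\Delta$ be the diagonal part of $J$. For $\kappa\ge2$, the model is *$\kappa$-conditioned* if
$$\kappa^{-1}\Delta\preceq J\preceq\kappa\Delta. \tag{1}$$
The couplings may have either sign. Property (1) passes to principal submatrices. It also survives observations of individual nodes, of any finite precision, since these add a nonnegative diagonal matrix to both $J$ and $\Delta$.

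Put $q=(\kappa-1)/(\kappa+1)\le e^{-2/\kappa}$. For each $\ell\ge1$, the standard Chebyshev construction gives a polynomial $\pi_\ell$ of degree less than $\ell$ with
$$|1-x\pi_\ell(x)|\le2q^\ell,\qquad x\in[1/\kappa,\kappa]. \tag{2}$$

### A. Separable Graphs and Multiscale Models

A *balanced separator* of an $n$-node graph is a set of nodes whose removal leaves components of at most $2n/3$ nodes. For $c\ge1$ and $0<\delta\le1$, a graph is *$(c,\delta)$-separable* if each of its $n$-node subgraphs has a balanced separator of size at most $cn^{1-\delta}$. A class is separable if one pair $(c,\delta)$ serves for all its members. Such a class has $|\mathcal E|=O(N)$ [14]. Our algorithms are given $c$, $\delta$, and $\kappa$, but no separators or coordinates.

Examples include graphs excluding a fixed minor [18] and overlap graphs of disjoint balls in fixed dimension [19]. In the latter, two balls may be joined when each meets a fixed dilation of the other.

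A *pyramid* over a $d$-dimensional lattice has a lattice of spacing $2^j$ at scale $j$. The node with integer coordinates $u$ is joined to its lattice neighbors and to its parent $\lfloor u/2\rfloor$ at scale $j+1$. Represent this node by the ball of radius $2^j/4$ centered at $(2^ju,2^j)\in\mathbb R^{d+1}$. These balls are disjoint, so pyramids are separable with $\delta=1/(d+1)$. The same holds if we allow all edges of length $O(2^j)$ within scale $j$ or between scales $j$ and $j+1$.

## III. Conditional Low-Rank Variance Approximation

### A. Limits of Aliasing Without Conditioning

The approximation in [1] is the diagonal of $PBB^T$, where $B$ has $M$ columns. The next bound covers every such design that does not depend on $J$, including spliced wavelets.

*Proposition 1 (Unconditional Aliasing):* Let $\mathcal G$ contain a complete binary tree of height $t\ge1$. Let $\Omega$ be a random matrix of rank at most $M$ whose distribution does not depend on $J$. Suppose that $[P\Omega]_{ii}$ has relative root-mean-square error less than $36^{-t}/3$ at every node, for every 2-conditioned model on $\mathcal G$ with unit diagonal. Then $M>2^{t-1}$.

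*Proof:* Let $A$ be the adjacency matrix of the tree and put $J=I-A/6$. This model is 2-conditioned. The Neumann series gives $P_{ii}\le2$, and $P_{ij}\ge36^{-t}$ for all leaves $i,j$.

Replace $J_{ij}$ by $s_is_jJ_{ij}$, where the $s_i$ are independent random signs. The error at $i$ becomes $\sum_js_is_jP_{ij}(\Omega-I)_{ji}$. Its mean square over the signs is $\sum_jP_{ij}^2(\Omega-I)_{ji}^2$.

On the $2^t$ leaves, $\Omega-I$ has squared Frobenius norm at least $2^t-M$. If $M\le2^{t-1}$, some leaf and some choice of signs therefore have mean-square error at least $36^{-2t}/2$. The relative error is then at least $36^{-t}/\sqrt8$. ∎

On large pyramids this forces $M=\Omega(\varepsilon^{-1/6})$. The difficult models use only parent edges, so the nodes of each scale are independent given the other scales. Short conditional correlations therefore do not help unless the solves are conditional too.

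### B. Constructing the Approximation

Rescale the variables so that $J$ has unit diagonal. This leaves relative errors unchanged. Partition $V$ into ordered colors $S_1,\dots,S_M$, and put $V_m=S_1\cup\dots\cup S_m$. Let $J_m$ be the principal submatrix of $J$ on $V_m$. Let $P^{(m)}$ be $J_m^{-1}$ padded with zeros, which is the covariance conditioned on all colors above $m$. Thus $P^{(0)}=0$ and $P^{(M)}=P$.

Draw independent uniform signs $\sigma_i$. For each $m$, write $S=S_m$ and $U=V_{m-1}$, and define two vectors supported on $V_m$ by
$$J_m\begin{pmatrix}y^m_U\\y^m_S\end{pmatrix}=\begin{pmatrix}0\\\sigma_S\end{pmatrix},\qquad z^m_S=\sigma_S,\quad J_{m-1}z^m_U=-J_{US}\sigma_S .$$
Both are conditional means. The first uses the signs as potentials, and the second clamps the variables to them. The approximation takes $2M$ solves and is
$$\hat P_{ii}=\sum_{m=1}^My^m_iz^m_i. \tag{3}$$

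Conditioned nodes block correlation, so nodes of one color need to be far apart only after the higher colors are removed. A coloring is an *$r$-ranking* [13] if, for each $m$, distinct nodes of $S_m$ are at distance greater than $r$ in the induced graph $\mathcal G[V_m]$.

On a pyramid, color each node by its scale and by its coordinates modulo $r+1$, with coarser scales higher. Along a path through scales at most $j$, the ancestor at scale $j$ moves by at most one lattice step per edge. This is therefore an $r$-ranking with $(r+1)^d$ colors per scale.

### C. Properties of the Approximation

*Theorem 1 (Accuracy):* Approximation (3) is unbiased for every model and every coloring. If the model is $\kappa$-conditioned and the coloring is a $2\ell$-ranking, then for every $i$,
$$\mathrm{Var}_\sigma(\hat P_{ii})\le16\kappa^5q^{2\ell}P_{ii}^2 .$$

We prove the two statements in turn.

*1) Unbiased:* Fix $m$ and $i\in V_m$. Put $\Sigma=P^{(m)}_{SS}$, $a=P^{(m)}_{S,i}$, and $b=\Sigma^{-1}a$. Then $y_i^m=a^T\sigma_S$. The vector $P^{(m)}_{\cdot,S}\Sigma^{-1}\sigma_S$ satisfies the equations defining $z^m$, so $z^m_i=b^T\sigma_S$. The formula for a conditional covariance gives
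$$\mathbb E_\sigma[y^m_iz^m_i]=a^T\Sigma^{-1}a=P^{(m)}_{ii}-P^{(m-1)}_{ii}\triangleq d_m .$$
For $i\notin V_m$, the product and $d_m$ both vanish. The sum of the $d_m$ telescopes to $P_{ii}$.

*2) Variance of the Approximations:* At most one node of $S$ lies within distance $\ell$ of $i$ in $\mathcal G[V_m]$. Let $a'$ and $b'$ be $a$ and $b$ with that entry, if there is one, set to zero. Then
$$\mathrm{Var}_\sigma(y^m_iz^m_i)=\sum_{s<t}(a_sb_t+a_tb_s)^2\le2\sum_{s\ne t}a_s^2b_t^2\le2\|a'\|^2\|b\|^2+2\|a\|^2\|b'\|^2. \tag{4}$$
The spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, so $\|a\|^2$ and $\|b\|^2$ are at most $\kappa d_m$.

We bound the tails by the polynomial argument of [20]. By (2), $\|J_m^{-1}-\pi_\ell(J_m)\|\le2\kappa q^\ell$. The vector $\pi_\ell(J_m)e_i$ is supported within distance $\ell-1$ of $i$ in $\mathcal G[V_m]$. Hence $\|a'\|\le2\kappa q^\ell$.

If $i\in S$, then $b=e_i$ and $b'=0$. Otherwise $b=-J_{SU}J_{m-1}^{-1}e_i$, and $J_{SU}\pi_\ell(J_{m-1})e_i$ is supported within distance $\ell$ of $i$. Since $\|J_{SU}\|\le\kappa$, we get $\|b'\|\le2\kappa^2q^\ell$.

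Thus (4) is at most $16\kappa^5q^{2\ell}d_m$. Different colors use independent signs, so the total variance is at most $16\kappa^5q^{2\ell}P_{ii}$. Finally, $P_{ii}\ge1/J_{ii}=1$. ∎

## IV. Constructing Rankings for Separable Graphs

A general graph does not come with scales. We show that suitable scales exist in every separable graph and can be found quickly. In this section, constants and the degrees of polynomials depend only on $\delta$.

*Theorem 2 (Rankings):* For every $r\ge1$, a $(c,\delta)$-separable graph has an $r$-ranking with
$$M=O\big((cr^2)^{3/\delta}\log N\big)$$
colors. A randomized algorithm always returns one, in expected time $(N+|\mathcal E|)\,\mathrm{poly}(c,r)\log N$.

The dependence on $N$ is nearly optimal, since 2-rankings of trees can need $\Omega(\log N/\log\log N)$ colors [13]. The main step produces a coarser scale from a given one.

*Proposition 2 (Coarsening):* Let $\mathcal G$ be $(c,\delta)$-separable. There is $K=O((cr^2)^{3/\delta})$ with the following property. Given $W\subseteq V$, one can find $Z\subseteq V$ with $|Z|\le|W|/2$ such that each node of $W\setminus Z$ has at most $K$ nodes of $W$, including itself, within distance $r$ in $\mathcal G-Z$. The expected time is $(N+|\mathcal E|)\,\mathrm{poly}(c,r)$.

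The proof is in Appendix A. We repeatedly join random nodes of $W$ by short walks, and retire the nodes that too many walks use. If this could continue for long, the walks would form a subgraph too well connected to be separable. When it stops, few nodes of $W$ still have many others nearby.

*Proof of Theorem 2:* Put $W_0=V$, and let $W_{j+1}$ be the set $Z$ obtained from $W_j$, always in the whole graph $\mathcal G$. At most $1+\log_2N$ of these sets are nonempty. They need not be nested. Define the scale of a node to be the largest $j$ for which it lies in $W_j$.

Say that two nodes of scale $j$ conflict if they are within distance $r$ in $\mathcal G-W_{j+1}$. Each node has fewer than $K$ conflicts, and these can be listed by the label propagation in Appendix A. Color each scale greedily with its own $K$ colors, and order the colors by scale.

Consider a path that joins two nodes of the same color, at scale $j$, and uses no higher color. It avoids $W_{j+1}$. Its ends do not conflict, so its length exceeds $r$. ∎

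Taking $\ell=\lceil(\kappa/2)\ln(4\kappa^{5/2}/\varepsilon)\rceil$ in Theorem 1 gives the following.

*Corollary 1:* Every graph in a fixed separable class has a coloring with $O((\kappa\log(\kappa/\varepsilon))^{6/\delta}\log N)$ colors for which (3) has relative root-mean-square error at most $\varepsilon$, at every node and for every $\kappa$-conditioned model on that graph.

## V. From Solvers for the Means to Variances

### A. Linear Message-Passing Schemes

A *scheme* on $\mathcal G$ with $r$ rounds and width $w$ stores $w$ numbers at each node. In each round, every node replaces its numbers by linear combinations of its own and its neighbors' numbers. Round $t$ is thus a matrix $A_t$ with $w\times w$ blocks supported on the nodes and edges of $\mathcal G$.

The *transfer matrix* $T$ is the $N\times N$ submatrix of $A_r\cdots A_1$ on the first number at each node. A linear solver for the means has $T\approx P$. Running it gives $Th$, whereas the variances require entries of $T$.

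*Theorem 3 (Entries of a Scheme):* Let a scheme with $r\ge1$ rounds and width $w$ be given, together with a $2r$-ranking of $\mathcal G$ with $M$ colors. Put $Q=(r+1)wM$. After $O(NQ^3)$ operations of preprocessing:

1. any entry of $T$ can be computed exactly in $O(Q^2)$ operations;
2. any coefficient of any $A_t$ can be changed in $O(Q^3)$ operations.

The only arithmetic in the preprocessing and the queries is addition and multiplication.

*Proof:* We adapt contraction hierarchies [21] from shortest paths to sums over paths. A *state* is a triple $(v,t,k)$ with $v\in V$, $0\le t\le r$, and $1\le k\le w$. The coefficients of $A_t$ weight the arcs from time $t-1$ to time $t$. An entry of $T$ is the total weight of the directed paths between two states, where the weight of a path is the product along its arcs. Order the states by color, and then by node, time, and index.

For a state $x$ at node $v$, let $\Lambda(x)$ consist of all states at nodes $s$ of the following kind: for some $m$ with $v\in V_m$, the node $s$ lies in $S_m$ and is within distance $r$ of $v$ in $\mathcal G[V_m]$. The ranking allows at most one such node per color, so $|\Lambda(x)|\le Q$. Paths have at most $r$ arcs, and therefore
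$$\text{the highest state of a path with an end at }x\text{ lies in }\Lambda(x). \tag{5}$$
One breadth-first search per color finds all these sets. Each node has at most one neighbor of each higher color, so $|\mathcal E|\le MN$ and the searches cost $O(M^2N)$.

*Preprocessing.* For $x\ne y$, let $F(x,y)$ be the total weight of the paths from $x$ to $y$ whose interior states are lower than both ends. By (5), it vanishes unless the higher end belongs to $\Lambda$ of the lower end. We store it at the lower end, in a table indexed by color, time, and index. Splitting a path at its highest interior state gives
$$F(x,y)=A(x,y)+\sum_{z<x,\;z<y}F(x,z)F(z,y), \tag{6}$$
where $A(x,y)$ is the arc weight, or zero if there is no arc. A nonzero term has $x,y\in\Lambda(z)$.

Visit the states $z$ in increasing order. At each, form and store its at most $Q^2$ products, and add them to the sums (6). Both factors of each product are already final. The cost is $O(N(r+1)wQ^2)$.

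*Queries.* Consider paths from $x$ to $y$. Let $f(z)$ be the total weight of the paths from $x$ to $z$ whose highest state is $z$. Then $f(x)=1$. For $z\ne x$, splitting at the second highest state gives
$$f(z)=\sum_{u<z}f(u)F(u,z).$$
By (5), $f$ is supported on $\Lambda(x)$, so it costs $O(Q^2)$. Define $f'(z)$ in the same way for paths from $z$ to $y$. Every path has one highest state, so the required entry is $\sum_zf(z)f'(z)$.

*Changes.* Let $z_0$ be the lower end of the changed arc, and take a path counted in $F(x,y)$ that uses this arc. If $z_0$ is interior, then (5), applied to the two halves of the path, gives $x,y\in\Lambda(z_0)$. If $z_0$ is an end, the higher end of the arc cannot be interior. The path is then the arc itself, and again $x,y\in\Lambda(z_0)$.

It follows that only products stored at states $z\in\Lambda(z_0)$ can change. Correct the arc's own term in (6). Then revisit those $z$ in increasing order, replacing old products by new ones in the sums. This costs $O(Q^3)$. ∎

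### B. Variances, Covariances, and New Observations

The next result allows the graph to contain auxiliary nodes that only the solver uses.

*Corollary 2 (Nearly Linear-Time Inference):* Let $\mathcal G$ belong to a fixed separable class. Let $J$ and $C$ be positive definite matrices on a subset of its nodes. Suppose that, padded with zeros, they are the transfer matrices of given schemes on $\mathcal G$ whose rounds and widths are at most $r_0$. Suppose also that the spectrum of $CJ$ lies in $[1/\kappa,\kappa]$.

There is $\Theta=\mathrm{poly}(r_0,\kappa,\log(N/\varepsilon))$ such that, after an expected $N\Theta$ operations, any requested $\tilde P_{ij}$ or $\tilde\mu_i$ is returned in $\Theta$ operations, with
$$|\tilde P_{ij}-P_{ij}|\le\varepsilon\sqrt{P_{ii}P_{jj}},\qquad|\tilde\mu_i-\mu_i|\le\varepsilon\sqrt{P_{ii}\,h^TPh}. \tag{7}$$
An entry of $h$ or a coefficient of either scheme can be changed in $\Theta$ operations. The bounds (7) hold whenever the hypotheses do.

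In particular, for a $\kappa$-conditioned model on $\mathcal G$, all variances are obtained to relative error $\varepsilon$ in an expected $N\,\mathrm{poly}(\kappa,\log(N/\varepsilon))$ operations. Each further node observation is absorbed in $\mathrm{poly}(\kappa,\log(N/\varepsilon))$ operations.

*Proof:* Take $\ell=\lceil(\kappa/2)\ln(2/\varepsilon)\rceil$ and $\tilde P=\pi_\ell(CJ)C$. With $Y=J^{1/2}CJ^{1/2}$, we have $J^{1/2}\tilde PJ^{1/2}=Y\pi_\ell(Y)$. Hence (2) gives $\|J^{1/2}(\tilde P-P)J^{1/2}\|\le\varepsilon$. This implies (7) for $\tilde\mu=\tilde Ph$.

Horner's rule applies $\tilde P$ to an input $u$ in $\ell$ steps of the form $x\leftarrow C(Jx+\alpha u)$. If we keep $u$ in one extra register per node, this is a scheme with $O(\ell r_0)$ rounds and width $r_0+1$. Each original coefficient occurs $\ell$ times. Apply Theorems 2 and 3.

For the means, add a node adjacent to all others and give it a new highest color, which preserves the ranking. Use a second scheme whose first round sends $h_j$ times the new node's value to each node $j$, and which then applies $\tilde P$. Each $\tilde\mu_i$ is an entry of its transfer matrix.

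For the last statement take $C=\Delta^{-1}$ and $r_0=1$. An observation at $i$ changes only $J_{ii}$, $C_{ii}$, and $h_i$, and it preserves (1). ∎

Randomness affects only the time needed to color the graph. The error bounds always hold, so measurement locations may be chosen using earlier answers.

### C. Models With Long Correlation

Corollary 2 restricts $CJ$ and not $J$, so it also covers long correlations when a shallow multiscale preconditioner is available. For example, let $J$ have bounded-range interactions on a dyadic cube in fixed dimension. Assume that it is spectrally equivalent, with fixed constants, to the thin-membrane matrix with zero boundary values. Its couplings may vary roughly from edge to edge.

The multilevel preconditioner of [22] is a scheme with $O(\log N)$ rounds and bounded width on a pyramid with bounded-range edges. After scaling, it gives $\kappa=\mathrm{polylog}\,N$. All variances therefore cost $N\,\mathrm{polylog}(N/\varepsilon)$. Such elliptic examples can also be treated by other methods [10]. Our argument uses only the convergence of the solver and the graph on which it runs.

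## VI. Necessity of Separators

In the next theorem, constants may depend on the class.

*Theorem 4 (Characterization):* For a class $\mathcal C$ closed under subgraphs, the following are equivalent.

(a) $\mathcal C$ is separable.

(b) For every $\mathcal G\in\mathcal C$ and every $\varepsilon$, some coloring with $\mathrm{polylog}(N/\varepsilon)$ colors gives (3) a relative root-mean-square error at most $\varepsilon$, at every node and for every 2-conditioned model on $\mathcal G$.

(c) For every $\mathcal G\in\mathcal C$ and every $r$, the diagonal of $A_r\cdots A_1$ for schemes of width one is computed from the coefficients by a circuit of size $N\,\mathrm{poly}(r,\log N)$ that uses only addition, multiplication, and nonnegative constants.

Moreover, suppose that $\mathcal C$ is not separable, and that some algorithm finds all variances of 2-conditioned models on $\mathcal C$ to relative error $\varepsilon$ in $N^{1+\alpha}\mathrm{polylog}(N/\varepsilon)$ operations, where $\alpha\ge0$. Then, for every $\eta>0$ and infinitely many $t$, triangles in $t$-node graphs can be detected in $O(t^{2+2\alpha+\eta})$ operations, given an auxiliary graph that depends only on $t$ and $\eta$.

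The proof is in Appendix B. The quantities in (c) are the sums over self-return walks of length $r$. With $\alpha=0$, the last statement would give almost quadratic triangle detection at those sizes, which to our knowledge is not available.

## VII. Conclusion

For well-conditioned GMRFs, strongly sublinear separators suffice for nearly linear-time, high-accuracy variances. They are also exactly what conditional aliasing and subtraction-free walk-sums require on classes closed under subgraphs. The link is that every separable graph has scales on which conditioning removes most short paths between nodes of the same scale.

The results are theoretical. The constants and exponents in Theorem 2 are large, and we have neither analyzed rounding errors nor run experiments. The explicit pyramid coloring in Section III-B avoids those constants. For ill-conditioned models we need a preconditioner on a separable graph, and it remains open which models have one.

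## Appendix A: Analysis of the Coarsening Step

We prove Proposition 2. Growing a well-connected subgraph from short routes is in the spirit of the cut-matching game [23]. Step 3 is a sample-compression argument [24].

*1) Fragmentation:* We use a standard consequence of separability [25]. Put $c'=c/(1-(2/3)^\delta)$. For $s\ge1$, every subgraph with $n'$ nodes can be broken into components of at most $s$ nodes by deleting at most
$$c'n's^{-\delta} \tag{8}$$
nodes. To see this, repeatedly split each component of size $m>s$, charging $cm^{-\delta}$ to each of its nodes. The charges to any one node are bounded by a geometric series with sum $c's^{-\delta}$.

*2) The Algorithm:* Let $n=|W|$ and set
$$\lambda=4r+1,\quad L=64\lambda,\quad s=\lceil(2c'\lambda L)^{1/\delta}\rceil,\quad g=2^{13}s,\quad k=g^2,\quad K=g^3 .$$
If $n\le K$, return $Z=\emptyset$. Otherwise put $p=\lceil n/g^3\rceil$ and $R=4g^3$. Then $p\le2n/g^3$ and $4n\le Rp\le8n$.

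We maintain a set $Z_0$ of retired nodes, initially empty, and run at most $R$ rounds of the following form.

* Independently place each node of $W$ in $\mathcal A$ with probability $1/k$, in $\mathcal B$ with probability $1/k$, and otherwise in neither. Set $Y=\emptyset$.
* Scan $\mathcal A$ in a fixed order. From each of its nodes still present in $\mathcal G-Z_0-Y$, find the lexicographically first walk of length at most $4r$ to $\mathcal B$ in that graph, if one exists. A walk precedes its extensions in this order. Add the nodes of the walk to $Y$.
* As soon as $p$ walks have been found, end the round, and retire each node that has now been used by $L$ walks in total. If the scan ends with fewer than $p$ walks, the round is *stuck*.

At the first stuck round, call a node of $W$ *heavy* if it lies in $\mathcal G-Z_0-Y$ and has at least $k$ nodes of $W$ within distance $r$ there. Let $Z$ be the union of $Z_0$, $Y$, and the heavy nodes. Return $Z$ if $|Z|\le n/2$. Start again if $|Z|>n/2$ or if no round is stuck. Any returned set has the required property.

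The walks of one round are disjoint, so no node lies on more than $L$ walks. Each walk has at most $\lambda$ nodes. Hence $|Z_0|\le\lambda Rp/L\le n/8$ and $|Y|\le\lambda p\le n/8$. An attempt therefore succeeds if it gets stuck with at most $n/4$ heavy nodes. We bound each way of failing by $1/4$.

*3) Few Nodes Are Heavy:* Condition on the history before a round. If the round is stuck, let $\mathcal A'$ and $\mathcal B'$ be the sets of first and last nodes of its walks. Running the scan on $(\mathcal A',\mathcal B')$ produces the same walks. Indeed, the other nodes of $\mathcal A$ had no effect, and each first walk to $\mathcal B$ ended in $\mathcal B'$. So $Y$ belongs to a list, fixed before the sampling, of at most
$$\Big(\sum_{j\le p}\binom nj\Big)^2\le(en/p)^{2p}\le\exp\Big(\frac{4n(1+3\ln g)}{g^3}\Big)\le\exp\Big(\frac n{64k}\Big)$$
sets. The last step uses $g\ge2^{13}$.

Fix a set $Y$ on this list for which $\mathcal G-Z_0-Y$ has more than $n/4$ heavy nodes. In that graph, choose a maximal family of heavy centers whose radius-$r$ balls have disjoint intersections with $W$. Assign to each center the nodes of $W$ in its ball. By maximality, every unassigned heavy node is within distance $2r$ of some center, and we assign it there.

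The resulting clusters are disjoint and contain more than $n/4$ nodes in all. Each has at least $k$ nodes, with pairwise distances at most $4r$. They therefore contain at least $n/(8k)$ disjoint groups of exactly $k$ nodes, each inside one cluster.

Each group independently meets both $\mathcal A$ and $\mathcal B$ with probability at least $1-2/e>1/4$. If the round is stuck with this $Y$, no group does, since the scan would have found another walk. This has probability at most $\exp(-n/(32k))$. A union bound over the list and over the rounds gives a failure probability of at most
$$R\,e^{-n/(64k)}\le4g^3e^{-g/64}\le1/4 .$$

*4) Some Round Is Stuck:* Suppose that all $R$ rounds finish. The union of the walks has at most $\lambda Rp$ nodes. By (8), deleting at most $Rp/(2L)$ of them leaves components of at most $s$ nodes. At most $Rp/2$ walks meet a deleted node. Hence there is an index set $I\subseteq\{1,\dots,R\}\times\{1,\dots,p\}$ with the following property:

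$(*)$ $|I|\ge Rp/2$, and joining the two ends of each walk indexed by $I$ gives a graph on $W$ whose components have at most $s$ nodes.

Now fix $I$ in advance. Before round $t$, the earlier walks indexed by $I$ partition $W$ into such components, which we call *parts*. Let $X_t$ count the nodes sampled in round $t$ that lie in a part of size at most $s$ containing another sampled node. Put $X_t=0$ if the round is not run.

Assume that all rounds finish and $(*)$ holds. The ends of the walks in round $t$ are distinct sampled nodes, so at most $X_t/2$ of these walks have both ends counted in $X_t$. Every other walk has an end that is the only sampled node in its part. If indexed by $I$, such a walk is a pendant edge in the multigraph that round $t$ creates on the parts, so it reduces the number of parts by one. The total reduction is less than $n$. Thus $Rp/2-\sum_tX_t/2\le n\le Rp/4$, which gives
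$$\sum_tX_t\ge Rp/2. \tag{9}$$

We show that (9) is unlikely. Given the past, a part of size $m\le s$ has exactly $j$ sampled nodes with probability at most $(2m/k)^j/j!$. Its factor in $\mathbb E[16^{X_t}\mid\text{past}]$ is therefore at most
$$1+\sum_{j\ge2}\frac{(32m/k)^j}{j!}\le1+(32m/k)^2 .$$
The parts are sampled independently, and $\sum m^2\le sn$. Hence
$$\mathbb E[16^{X_t}\mid\text{past}]\le\exp(1024\,sn/g^4)\le e^{p/8}\le2^{p/2}.$$
By Markov's inequality, (9) has probability at most $16^{-Rp/2}2^{Rp/2}=2^{-3Rp/2}$. There are at most $2^{Rp}$ sets $I$. So all rounds finish with probability at most $2^{-Rp/2}\le1/4$.

*5) Running Time:* Find the walks by depth-first search on pairs (node, number of steps taken), as in a blocking-flow computation. Within a round, nodes are only deleted, so a pair from which $\mathcal B$ cannot be reached in the remaining steps stays useless. Each pair keeps a pointer into its sorted adjacency list, and advances it only past deleted or useless continuations. A round thus costs $O(r(N+|\mathcal E|))$.

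To find the heavy nodes, give each node of $W$ its own label and propagate labels for $r$ steps. Each node keeps all the distinct labels it has seen, up to a limit of $K$. By induction, after $j$ steps a node holds either all labels within distance $j$, or $K$ of them. This costs $O(rK(N+|\mathcal E|))$.

An attempt has at most $R=4K$ rounds and succeeds with probability at least $1/2$. This proves the stated expected time. ∎

## Appendix B: Proof of the Characterization

Corollary 1 gives (a)⇒(b), and Theorems 2 and 3 give (a)⇒(c). For the rest, suppose that $\mathcal C$ is not separable.

*1) Shallow Clique Minors:* Plotkin, Rao, and Smith [26] proved the following. For positive integers $l$ and $t$, an $n$-node graph has either a balanced separator of size $O(n/l+lt^2\log n)$, or $t$ disjoint, pairwise adjacent, connected subgraphs of radius $O(l\log n)$.

Fix $\gamma\in(0,1)$ and put $\delta=\gamma/9$. The class contains arbitrarily large graphs with no balanced separator of size at most $n^{1-\delta}$. With $l=\lceil n^{2\delta}\rceil$ and $t=\lceil n^{1/4}\rceil$, the first alternative is impossible for large $n$.

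Thus, for arbitrarily large $t$, the class contains a graph $\mathcal F$ made of $t$ disjoint rooted trees of depth at most $\rho$, where $1\le\rho\le t^\gamma$, and one *link* edge between each two trees. Keeping only the paths from the roots to the links leaves $N\le t^2\rho$ nodes.

*2) Failure of (b):* Color $\mathcal F$ with fewer than $t$ colors. Two trees then have the same highest color $m$. Their union contains a path of length at most $4\rho+1$ between distinct nodes $i,j$ of color $m$, whose interior has lower colors.

Let $A$ be the adjacency matrix of this path, and put $J=I-A/4$. This model is 2-conditioned. At node $i$, the term of color $m$ in (3) is $P_{ii}+P_{ij}\sigma_i\sigma_j$, and the other terms are independent of it. Since $P_{ij}\ge4^{-4\rho-1}$ and $P_{ii}\le2$, the relative error exceeds $\varepsilon=4^{-4\rho-2}$.

This accuracy therefore requires $t$ colors, while $\log(N/\varepsilon)=O(t^\gamma)$. For small $\gamma$, this contradicts (b).

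*3) Failure of (c):* Consider the following $2\rho+1$ rounds. For $\rho$ rounds, each root keeps its value and every other node copies its parent. In the next round, values travel only along links, with weight $X_{uv}$ from tree $v$ to tree $u$. The last $\rho$ rounds are the transposes of the first, and they sum each tree into its root. The transfer matrix is $X$ on the roots and zero elsewhere, for any matrix $X$ with zero diagonal.

Take three disjoint sets of $t'=\lfloor t/3\rfloor$ trees, and concatenate three such schemes that pass cyclically between the sets. The diagonal sums to
$$\sum_{u,v,w=1}^{t'}X_{uv}Y_{vw}Z_{wu}.$$

Schnorr [27] proved that a circuit of the kind in (c) needs at least $m-1$ additions to compute a polynomial with $m$ monomials, provided that no monomial divides the product of two others. That holds here, because any two variables of a monomial determine it. So $t'^3-1$ additions are needed. Statement (c) would give a circuit of size $t^{2+O(\gamma)}$, a contradiction for small $\gamma$.

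*4) Unrestricted Algorithms:* We adapt the trace expansion of [7]. Let $H$ be a graph on the $t$ trees. Let $A_0$ be the adjacency matrix of the trees, and let $A_H$ be that of the links corresponding to edges of $H$. Put
$$\beta=\frac1{4N},\qquad\tau=\beta^{4\rho+4},\qquad J_\pm=I-\beta A_0\mp\tau A_H .$$
Both models are 2-conditioned. The matrix $\Gamma=(I-\beta A_0)^{-1}$ has norm at most 2. It has one diagonal block per tree, and all entries in these blocks are at least $\beta^{2\rho}$. Expanding the inverses gives
$$D\triangleq\tfrac12\big(\mathrm{tr}\,J_+^{-1}-\mathrm{tr}\,J_-^{-1}\big)=\sum_{j\text{ odd}}\tau^j\,\mathrm{tr}\big[\Gamma(A_H\Gamma)^j\big].$$

All terms are nonnegative, and the term $j=1$ vanishes. The term $j=3$ vanishes if $H$ has no triangle, and is otherwise at least $\theta=\tau^3\beta^{8\rho}$. The remaining terms sum to at most $4N(2N\tau)^5\le\theta/4$. Hence $D\ge\theta$ if $H$ has a triangle, and $D\le\theta/4$ if it does not.

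Variances with relative error $\varepsilon=\theta/(8N)$ determine $D$ to within $\theta/4$, which distinguishes the two cases. Here $\log(1/\varepsilon)=O(\rho\log N)$. The total cost is $t^{2+2\alpha+O(\gamma)}$, and $\gamma$ may be taken arbitrarily small. ∎
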